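# How many neural populations does a heteroclinic cycle need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolelli, Greco and Prandi model sequential brain activity by approximating a Lotka–Volterra vector field on $\mathbb R^n$ with a linear readout of an Amari-type network of $N$ populations. Their construction gives no bound on $N$ and replaces the heteroclinic cycle of the target by a periodic orbit. We determine how far it can be improved, for bounded $C^2$ activation functions with positive derivative. For every $n\ge3$, the readout of $n+1$ populations can have invariant coordinate hyperplanes and an exact heteroclinic cycle through $n$ prescribed axial saddles of unstable index one. The cycle is asymptotically stable relative to the positive orthant. With $n$ populations there is no cycle with such saddles and hyperplanes. Approximating the vector field itself costs more. If the time constant is adjustable, $2n$ populations approximate every Lotka–Volterra field to any accuracy. For $n\ge5$, unit growth rates and a generic interaction matrix, $2n-1$ populations do not, for any continuous activation function. For the two three-dimensional targets originally simulated with $90$ tanh populations, the optimal number with adjustable time constant is five.

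## 1 Introduction

Attracting heteroclinic cycles are a standard model for ordered switching between metastable states. They arise naturally in Lotka–Volterra systems, where invariant coordinate hyperplanes make the connections persistent [1, 2, 3]. Firing-rate equations have no such hyperplanes in general, so it is harder to find these cycles in them.

Several approaches avoid this difficulty. Fukai and Tanaka [4] obtain Lotka–Volterra equations as an approximation of a rate model. Chossat and Krupa [5] find robust cycles in a modified Hopfield system with invariant faces. Ashwin and Postlethwaite [6] keep the rate equations, but use excitable connections between stable states. In coupled cell systems, synchrony subspaces can support robust cycles [7]. Field [8] and Garrido-da-Silva and Soares [9] realize heteroclinic networks in this way with few cells, by designing the nonlinearity for the purpose. We also use synchrony, but the nonlinearity is given and only the weights may be chosen.

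Our starting point is the work of Bolelli, Greco and Prandi [10], who consider $N$ populations and $n$ aggregated variables,
$$\dot y=-y+\sigma(WPy+b),\qquad x=Py. \tag{1.1}$$
Here $P\in\mathbb R^{n\times N}$, $W\in\mathbb R^{N\times n}$ and $b\in\mathbb R^N$. The aggregated variables satisfy
$$\dot x=f_\theta(x):=-x+P\sigma(Wx+b),\qquad \theta=(P,W,b). \tag{1.2}$$
For $P=\mathrm{Id}$, positive biases and sigmoids with $\sigma(0)=0$, they show that an equilibrium on each positive coordinate axis rules out heteroclinic cycles [10, Theorem 3.7]. They then take $N$ large and use universal approximation to bring $f_\theta$ close to a target that has a cycle. For $n=3$, under further hypotheses, the result is a periodic orbit [10, Theorem 4.11]. We ask how large $N$ has to be.

### 1.1 Exact heteroclinic cycles

We consider cycles with the same structure as the Lotka–Volterra target: the coordinate hyperplanes are invariant, and the saddles $a_ie_i$ have one unstable direction each. We call them *axial cycles*. Theorem 3.1 excludes them when $N\le n$, for every readout and every $C^1$ activation with $\sigma'>0$.

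One more population is enough. For every bounded $C^2$ activation with $\sigma'>0$, Theorem 4.3 gives an explicit network with $N=n+1$ and an axial cycle that is asymptotically stable relative to the positive orthant. Each aggregated variable is proportional to the difference between two consecutive populations in a chain.

### 1.2 Approximation of Lotka–Volterra targets

We next ask that $f_\theta$ approximate a prescribed Lotka–Volterra field, up to a constant rescaling of time. Theorem 4.2 achieves this with $2n$ populations, independently of the accuracy. Our main lower bound, Theorem 5.1, shows that $2n$ is optimal for generic targets with unit growth rates when $n\ge5$. It places no bound on the weights.

Polynomials are known to be approximable by a fixed number of sigmoidal units, and Lin, Rolnick and Tegmark [11, 12] count the units needed for a monomial. Our constructions use the same Taylor expansion. Their lower bounds concern one output, whereas our difficulty is that $n$ outputs may share populations. Such sharing is a tensor decomposition problem [13].

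We treat it with the Koszul flattenings of Landsberg and Ottaviani [14], which extend an argument of Strassen [15]. For $n\times n\times n$ tensors these flattenings certify border rank up to $2n-2$ [16], and they give decomposition algorithms for generic components up to rank $(2-\epsilon)n$ [17]. Our tensor has a special form and contains $n$ unknown, possibly unbounded, entries. Counting ranks gives $2n-1$. The last population comes from an analysis of the case of equality.

### 1.3 Application to the three-state meditation model

The case study of [10] trains networks of $90$ tanh populations on two targets in $\mathbb R^3$. We show that an attracting axial cycle through the three states needs exactly four populations. With adjustable time constant, approximating either target to arbitrary accuracy needs exactly five, or exactly six if $P$ is block diagonal.

### 1.4 Structure of the paper

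Section 2 collects definitions and standard facts. Section 3 proves the obstruction for $N\le n$, and Section 4 gives the constructions. Section 5 proves the lower bound for generic targets, and Section 6 treats the case study. The more technical proofs are in the Supplementary Material.

## 2 Preliminaries

Throughout, $n\ge3$, $\mathcal X=\mathbb R^n_{\ge0}$, and saddles are indexed modulo $n$.

### 2.1 Axial cycles

A compact invariant set is *asymptotically stable relative to* $\mathcal X$ if it is Lyapunov stable and locally attracting for initial conditions in $\mathcal X$.

**Definition 2.1.** A $C^1$ vector field $f$ on $\mathbb R^n$ has an *axial cycle* with levels $a_1,\dots,a_n>0$ if:

- **(C1)** $f_k(x)=0$ whenever $x_k=0$;
- **(C2)** each $\bar x_i=a_ie_i$ is a hyperbolic equilibrium with a one-dimensional unstable manifold;
- **(C3)** for each $i$, some orbit $\Gamma_i$ goes from $\bar x_i$ to $\bar x_{i+1}$.

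The cycle is the set $\Gamma=\bigcup_i(\{\bar x_i\}\cup\Gamma_i)$.

By (C1), $f_k=x_kF_k$ with $F_k$ continuous, and $Df(\bar x_i)$ is diagonal outside its $i$-th row. Its eigenvalues are therefore $\lambda_{ki}:=\partial_kf_k(\bar x_i)$. Along $\Gamma_i$, the coordinate $x_{i+1}$ is positive and tends to zero in backward time, so $F_{i+1}(\bar x_i)\ge0$. With (C2), this gives
$$\lambda_{i+1,i}>0,\qquad \lambda_{ki}<0\quad(k\ne i+1). \tag{2.1}$$
The same reasoning shows that $x_k=0$ on $\Gamma_i$ for $k\ne i,i+1$. We call the cycle *dissipative* if $\lambda_{i+1,i}<|\lambda_{ki}|$ for all $i$ and all $k\ne i+1$.

**Lemma 2.2.** *A dissipative axial cycle is asymptotically stable relative to $\mathcal X$.*

Criteria of this type are classical [2, 3]. A proof for $C^1$ fields is given in Section S1.

A *Lotka–Volterra field* has the form
$$g_k(x)=x_k\big(r_k-(\rho x)_k\big),\qquad r\in\mathbb R^n,\quad \rho\in\mathbb R^{n\times n}. \tag{2.2}$$

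**Lemma 2.3.** *Let all $\rho_{kj}$ be positive and let $r_k=\rho_{kk}$. Suppose that $\lambda_{ii}=-r_i$ and $\lambda_{ki}=r_k-\rho_{ki}$, $k\neq i$, satisfy (2.1). Then $g$ has an axial cycle with levels $1$ and these eigenvalues. Every field that satisfies (C1) and is sufficiently $C^1$-close to $g$ near the cycle has an axial cycle with nearby levels and eigenvalues.*

*Proof.* The eigenvalues follow by differentiation. Put $k=i+1$. One unstable branch of $e_i$ enters the open positive quadrant of the $(x_i,x_k)$-plane. It is bounded because $\rho$ is positive, and it stays away from the repelling origin. Along it,
$$\frac{d}{dt}\Big(\frac{\log x_k}{r_k}-\frac{\log x_i}{r_i}\Big)=\frac{\lambda_{ki}}{r_k}x_i-\frac{\lambda_{ik}}{r_i}x_k$$
is bounded below by a positive constant. Hence $x_i\to0$. The $\omega$-limit set is then a compact invariant subset of the positive $x_k$-axis, so it is $\{e_k\}$.

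Under a perturbation satisfying (C1), the axes and coordinate planes remain invariant. The equilibria persist on the axes. Each connection joins a saddle to a sink within its plane, so it persists too. ∎

### 2.2 Aggregated neural fields

The constructions use the following assumption.

**(H)** The function $\sigma\in C^2(\mathbb R)$ is bounded, and $\sigma'>0$.

Such a function is not affine on $(0,\infty)$. We fix $b_0>0$ with $\sigma''(b_0)\ne0$ and put $\kappa=\sigma'(b_0)/\sigma''(b_0)$.

The next lemma adapts the lifting of periodic orbits in [10, Proposition 4.3].

**Lemma 2.4.** *Assume (H), and let $f_\theta$ have an axial cycle $\Gamma$ that is asymptotically stable relative to $\mathcal X$. Then (1.1) has a heteroclinic cycle that $P$ maps homeomorphically onto $\Gamma$ and that is asymptotically stable relative to $P^{-1}\mathcal X$.*

*Proof.* Let $\varphi_t$ be the flow of $f_\theta$, and define the continuous map
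$$h(x)=\int_{-\infty}^0e^s\sigma(W\varphi_s(x)+b)\,ds,\qquad x\in\Gamma .$$
The function $y(t)=h(\varphi_tx)$ solves $\dot y=-y+\sigma(W\varphi_tx+b)$. The difference $Py(t)-\varphi_tx$ solves $\dot z=-z$ and is bounded on $\mathbb R$, so it vanishes. Thus $h(\Gamma)$ is a heteroclinic cycle of (1.1), and $Ph=\mathrm{Id}$ on $\Gamma$.

Any solution of (1.1) satisfies, for $t\ge T$,
$$y(t)=e^{-T}y(t-T)+\int_{-T}^0e^s\sigma\big(W\varphi_s(Py(t))+b\big)\,ds .$$
Hence $\operatorname{dist}(y(t),h(\Gamma))$ is at most $O(e^{-T})$ plus a term that tends to zero with $\operatorname{dist}(Py(t),\Gamma)$ for fixed $T$. Together with continuous dependence on $[0,T]$, this gives stability and attraction. ∎

A population time constant $\tau>0$ replaces $\dot y$ by $\tau\dot y$ in (1.1), and $f_\theta$ by $f_\theta/\tau$. It does not change the orbits.

**Definition 2.5.** Fix a compact set $K\subset\mathbb R^n$ with nonempty interior. We denote by $\mathcal N_\sigma(g)$ the least $N$ for which $g$ is a uniform limit on $K$ of fields $f_\theta/\tau$ with $N$ populations, and put $\mathcal N_\sigma(g)=\infty$ if there is none. Both $\theta$ and $\tau>0$ may vary along the sequence.

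All our bounds hold for every such $K$.

## 3 Absence of axial cycles with $n$ populations

**Theorem 3.1.** *Let $\sigma\in C^1(\mathbb R)$ with $\sigma'>0$. If $f_\theta$ has an axial cycle, then $N\ge n+1$.*

*Proof.* Suppose that $N\le n$. Each $\bar x_i=P\sigma(W\bar x_i+b)$ lies in the range of $P$. Hence $N=n$ and $P$ is invertible. Put
$$M(x):=Df_\theta(x)+\mathrm{Id}=P\Sigma(x)W,\qquad \Sigma(x)=\operatorname{diag}\sigma'(Wx+b).$$

*Step 1. A normal form for the Jacobian.* By (C1), $P\sigma(b)=0$ and $M(0)=\operatorname{diag}(\gamma)$ for some $\gamma\in\mathbb R^n$. If $\gamma_i=0$, then $We_i=0$, and $f_\theta(\bar x_i)=-\bar x_i\ne0$. Thus $M(0)$ and $W$ are invertible. With $U=W^{-1}$ and $S(x)=\Sigma(0)^{-1}\Sigma(x)$, we have
$$P=\operatorname{diag}(\gamma)\,U\,\Sigma(0)^{-1},\qquad M(x)=\operatorname{diag}(\gamma)\,US(x)U^{-1}. \tag{3.1}$$
In particular, $P$ and $U$ have the same zero entries.

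*Step 2. Each $S(\bar x_j)$ is a scalar matrix.* Partition the populations into classes according to the value of their diagonal entry in $S(\bar x_j)$. For $k\ne j$, the $k$-th row of $M(\bar x_j)$ is a multiple of $e_k^\top$. By (3.1), the $k$-th row of $U$ is then a left eigenvector of $S(\bar x_j)$, so it is supported in one class.

These $n-1$ rows are independent, so a class $\Lambda$ supports at most $|\Lambda|$ of them. If there were at least two classes, some class $\Lambda$ would support exactly $|\Lambda|$ rows. Let $C\not\ni j$ be the set of their indices.

We have $x_C=U_{C\Lambda}(Wx)_\Lambda$ with $U_{C\Lambda}$ invertible, so the inputs $(Wx)_\Lambda$ depend only on $x_C$. The rows of $P$ indexed by $C$ are supported in $\Lambda$. Therefore $x_C$ satisfies a closed system of equations.

Choose $i\in C$ with $i+1\notin C$. At $(\bar x_i)_C$, the closed system has the eigenvalues $\lambda_{ki}$, $k\in C$, which are all negative. An orbit that tends to a sink in backward time is constant. Thus $x_C$ is constant on $\Gamma_i$. This is impossible, because $x_i$ goes from $a_i$ to $0$.

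*Step 3. Conclusion.* We now have $Df_\theta(\bar x_j)=s_j\operatorname{diag}(\gamma)-\mathrm{Id}$ with $s_j>0$. By (2.1), $\gamma_{j+1}>\gamma_k$ for all $k\ne j+1$. This cannot hold for two different values of $j$. ∎

*Remark 3.2.* Theorem 3.1 allows every readout and every bias, but it uses (C1) and (C2). It neither contains nor follows from [10, Theorem 3.7].

## 4 Neural-population realization by differences

### 4.1 Two populations per variable

If two populations receive the same input when $x_k=0$, the difference of their responses is divisible by $x_k$. This gives (C1) exactly.

**Lemma 4.1.** *Assume (H). Let $\ell$ be a linear form, $c>0$, $r\in\mathbb R$, $\varepsilon>0$, and put $p=(1+\varepsilon r)/(2\varepsilon\kappa c\,\sigma'(b_0))$. Then*
$$-x_k+p\Big[\sigma\big(b_0+\varepsilon\kappa(\ell+cx_k)\big)-\sigma\big(b_0+\varepsilon\kappa(\ell-cx_k)\big)\Big]=\varepsilon x_kF^\varepsilon(x),$$
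*where $F^\varepsilon\to r+\ell$ in $C^1$ on compact sets as $\varepsilon\to0$. If $\sigma\in C^{4}$, the convergence holds in $C^3$.*

*Proof.* Put $\phi_\varepsilon(h)=\big(\sigma'(b_0+\varepsilon\kappa h)-\sigma'(b_0)\big)/(\varepsilon\sigma'(b_0))$. Then $\phi_\varepsilon(0)=0$ and $\phi_\varepsilon'(h)=\sigma''(b_0+\varepsilon\kappa h)/\sigma''(b_0)$. Hence $\phi_\varepsilon$ tends to the identity in the stated topology. Writing the bracket as an integral of $\sigma'$ gives
$$F^\varepsilon=r+\frac{1+\varepsilon r}{2}\int_{-1}^1\phi_\varepsilon(\ell+scx_k)\,ds\;\longrightarrow\; r+\ell .\qquad∎$$

**Theorem 4.2.** *Assume (H), and let $g$ be any field of the form (2.2). There are networks $\theta_\varepsilon$ with $N=2n$ such that $f_{\theta_\varepsilon}$ satisfies (C1) and $f_{\theta_\varepsilon}/\varepsilon\to g$ in $C^1$ on compact sets. All biases equal $b_0$, and $P$ is block diagonal with two populations per block. In particular, $\mathcal N_\sigma(g)\le 2n$.*

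*Proof.* Apply Lemma 4.1 to each coordinate, with $c=1$, $r=r_k$ and $\ell=-(\rho x)_k$. ∎

### 4.2 Attracting cycles with $n+1$ populations

For special targets, consecutive variables can share a population. Some of these targets have attracting cycles.

**Theorem 4.3.** *Assume (H), and let $n\ge3$ and $a_1,\dots,a_n>0$. There is a network with $N=n+1$ and positive biases for which $f_\theta$ has an axial cycle with levels $a_i$, asymptotically stable relative to $\mathcal X$. It lifts to a heteroclinic cycle of (1.1) that is asymptotically stable relative to $P^{-1}\mathcal X$.*

*Proof. Step 1. The target.* Put
$$r_j=3^{n+1}-3^j,\qquad c_j=2\cdot3^j+1\ \ (j<n),\qquad c_n=3^n-4,$$
and let $g$ be given by (2.2) with
$$\rho_{kj}=r_j-\operatorname{sgn}(k-j)\,c_j .$$
Since $0<c_j<3^n<r_j$, all entries of $\rho$ are positive. For $k\ne j$,
$$\lambda_{kj}=r_k-\rho_{kj}=\begin{cases}1+3^{j+1}-3^k,& j<k,\\ -(1+3^j+3^k),& k<j<n,\\ 4-3^k,& k<j=n.\end{cases}$$
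Thus $\lambda_{j+1,j}=1$ for every $j$ modulo $n$. All other eigenvalues, including $\lambda_{jj}=-r_j$, are at most $-5$. By Lemma 2.3, $g$ has a dissipative axial cycle.

*Step 2. The network.* Define $n+1$ linear forms by
$$H_l(x)=-\sum_{j=1}^n r_jx_j+\sum_{j\le l}c_jx_j-\sum_{j>l}c_jx_j,\qquad l=0,\dots,n .$$
They satisfy
$$H_k=-(\rho x)_k+c_kx_k,\qquad H_{k-1}=-(\rho x)_k-c_kx_k.$$
Give population $l$ the input $b_0+\varepsilon\kappa H_l(x)$, and take the readout
$$x_k=p_k(y_k-y_{k-1}),\qquad p_k=\frac{1+\varepsilon r_k}{2\varepsilon\kappa c_k\sigma'(b_0)} .$$
By Lemma 4.1, $f_\theta$ satisfies (C1) and $f_\theta/\varepsilon\to g$ in $C^1$ on compact sets. For small $\varepsilon$, Lemma 2.3 gives a dissipative axial cycle of $f_\theta$.

*Step 3. The levels.* Replacing $(P,W)$ by $(DP,WD^{-1})$ conjugates $f_\theta$ by $D$. A positive diagonal $D$ moves the saddles to $a_ie_i$. Lemmas 2.2 and 2.4 finish the proof. ∎

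*Remark 4.4.* The invariant hyperplanes are the synchrony subspaces $y_k=y_{k-1}$. At the $i$-th saddle, $y_0=\dots=y_{i-1}\ne y_i=\dots=y_n$, so the cycle moves a step along the chain. It persists under $C^1$-small changes of the common activation function and small changes of the $p_k$, since these preserve (C1). An arbitrary change of $W$ may break it.

*Remark 4.5.* In both constructions $W=O(\varepsilon)$ and $P=O(1/\varepsilon)$, so the recurrent connectivity $WP$ stays bounded. If one requires $\tau=1$, as in [10], and $\sigma(0)=0$, then $3n$ populations approximate $g$. To see this, divide the readout of Theorem 4.2 by $\varepsilon$. The missing term $(1-1/\varepsilon)x_k$ is approximated by a multiple of $\sigma(\delta x_k)/\delta$ with $\delta$ small.

## 5 Lower bound for generic Lotka–Volterra targets

We now take unit growth rates, as in [10]:
$$g_k(x)=x_k\big(1-(\rho x)_k\big). \tag{5.1}$$

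**Theorem 5.1.** *For every $n\ge3$ there is a nonzero polynomial $\mathcal P_n$ in the entries of $\rho$ with the following property. If $\mathcal P_n(\rho)\ne0$, then for every continuous $\sigma$ the field (5.1) satisfies*
$$\mathcal N_\sigma(g)\ge 2n\quad(n\ge5),\qquad \mathcal N_\sigma(g)\ge 2n-1\quad(n=3,4).$$
*In particular, for such $\rho$, $\mathcal N_\sigma(g)=2n$ when $n\ge5$ and (H) holds.*

The lower bounds also apply when $\tau=1$ is imposed. We prove the theorem here for odd $n$ and in Section S2 for even $n$. The nondegeneracy conditions used in the two cases are shown to hold off an algebraic hypersurface in Section S3.

### 5.1 From populations to sums of squares

Let $V=\mathbb R^{n+1}$, with coordinates $x_0,x_1,\dots,x_n$. Define linear and bilinear forms on $V$ by
$$u_k=x_k,\qquad v_k=x_0-(\rho x)_k,\qquad q_k=u_k\otimes v_k+v_k\otimes u_k . \tag{5.2}$$

**Lemma 5.2.** *Let $\sigma$ be continuous and $N=\mathcal N_\sigma(g)<\infty$. There are sequences of symmetric forms $q^\nu_k\to q_k$, vectors $\zeta^\nu\in\mathbb R^n$, numbers $p^\nu_{ki}$ and forms $w_i^\nu\in V^*$ such that*
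$$q_k^\nu+\zeta_k^\nu\,x_0\otimes x_0=\sum_{i=1}^Np_{ki}^\nu\,w_i^\nu\otimes w_i^\nu,\qquad k=1,\dots,n. \tag{5.3}$$

*Proof.* Let $f_{\theta_\nu}/\tau_\nu\to g$ uniformly on $K$. Convolve with a fixed smooth even mollifier of small support. The convergence becomes $C^2$ near an interior point of $K$. Polynomials of degree at most two change only by constants, and the $i$-th unit becomes a smooth function of $W_ix$, where $W_i$ is the $i$-th row of $W$.

Take Taylor polynomials of degree two at that point. Each unit gives a polynomial of degree at most two in $W_ix$. Comparing homogeneous parts, and omitting the index $\nu$, we get
$$\sum_im_{ki}\alpha_i(W_ix)^2=-x_k(\rho x)_k+o(1),\qquad \sum_im_{ki}\beta_iW_ix=(1+\tau^{-1})x_k+o(1)$$
coefficientwise, for suitable numbers $m_{ki},\alpha_i,\beta_i$. A sufficiently small perturbation makes every $\alpha_i$ nonzero and preserves these relations. Put
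$$w_i=W_ix+\frac{\beta_i}{2\alpha_i(1+\tau^{-1})}\,x_0 .$$
Then $\sum_im_{ki}\alpha_iw_i^2$ equals $u_kv_k+o(1)$ plus a multiple of $x_0^2$. Multiplying by two and polarizing gives (5.3). ∎

We have no control on $\zeta^\nu$, which may be unbounded.

### 5.2 Koszul flattenings

Let $S$ be an ordered set of $2m+1$ indices, and let $\Lambda^j=\Lambda^j\mathbb R^S$, with its usual basis $e_I$. Write $L_\eta=\eta\wedge{\cdot}$ for $\eta\in\mathbb R^S$. For $\eta\ne0$, the map $L_\eta:\Lambda^m\to\Lambda^{m+1}$ has rank
$$d:=\binom{2m}{m}.$$
For $k\in J$, define a sign by $e_k\wedge e_{J\setminus k}=\epsilon_{k,J}e_J$.

A family $Q=(Q_k)_{k\in S}$ of symmetric bilinear forms on a space $E$ has the Koszul flattening [14]
$$\mathcal K(Q)=\sum_{k\in S}L_{e_k}\otimes Q_k:\ \Lambda^m\otimes E\longrightarrow\Lambda^{m+1}\otimes E^* .$$
A family $Q_k=p_k\,w\otimes w$ has flattening $L_p\otimes(w\otimes w)$, of rank at most $d$. Hence
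$$Q_k=\sum_{i=1}^Np_{ki}\,w_i\otimes w_i\ \text{ for all }k\quad\Longrightarrow\quad\operatorname{rank}\mathcal K(Q)\le Nd. \tag{5.4}$$

**Lemma 5.3.** *Let $\dim E=2m+2$ and $q_k=u_k\otimes v_k+v_k\otimes u_k$ for $k\in S$. Suppose that $\{u_k,v_k:k\in J\}$ is a basis of $E^*$ for every $J\subset S$ with $|J|=m+1$. Then $\mathcal K(q)$ is invertible, of size $2(2m+1)d$.*

*Proof.* The size is $(2m+2)\binom{2m+1}m=2(2m+1)d$. The $e_J$-component of $\mathcal K(q)\sum_Ie_I\otimes\xi_I$ is
$$\sum_{k\in J}\epsilon_{k,J}\big(u_k(\xi_{J\setminus k})\,v_k+v_k(\xi_{J\setminus k})\,u_k\big). \tag{5.5}$$
If all components vanish, then $u_k(\xi_I)=v_k(\xi_I)=0$ for all $k\notin I$. Since $|S\setminus I|=m+1$, this gives $\xi_I=0$. ∎

### 5.3 Proof of Theorem 5.1 for odd $n$

Let $n=2m+1$ and $S=\{1,\dots,n\}$. We assume:

- **(O1)** $\{u_k,v_k:k\in J\}$ is a basis of $V^*$ whenever $|J|=m+1$.

Write $x_0=\sum_{k\in J}(s^J_ku_k+t^J_kv_k)$. For $k\in J$, put $J'=(S\setminus J)\cup k$ and
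$$\omega(J,k)=s_k^Jt_k^{J'}+t_k^Js_k^{J'} .$$
For $m\ge2$ we also assume:

- **(O2)** $\omega(I\cup a,k)\ne\omega(I\cup b,k)$ whenever $|I|=m$, $k\in I$, and $a,b\notin I$ are distinct.

*Step 1. A block of the inverse.* Define $\iota:\Lambda^{m+1}\to\Lambda^{m+1}\otimes V^*$ by $\iota Y=Y\otimes x_0$, and $\pi:\Lambda^m\otimes V\to\Lambda^m$ by $\pi(e_I\otimes\xi)=x_0(\xi)e_I$. We claim that $G:=\pi\,\mathcal K(q)^{-1}\iota$ is given by
$$Ge_J=\sum_{k\in J}\epsilon_{k,J}\,\omega(J,k)\,e_{J\setminus k}. \tag{5.6}$$
Indeed, solve $\mathcal K(q)\sum_I e_I\otimes\xi_I=e_J\otimes x_0$ using (5.5). For $k\in J$ this gives
$$u_k(\xi_{J\setminus k})=\epsilon_{k,J}t^J_k,\qquad v_k(\xi_{J\setminus k})=\epsilon_{k,J}s_k^J .$$
All other values $u_l(\xi_I),v_l(\xi_I)$ with $l\notin I$ vanish. Expanding $x_0$ in the basis indexed by $S\setminus I$ and evaluating at $\xi_I$ gives (5.6).

*Step 2. The bound $2n-1$ and the case of equality.* Suppose that (5.3) holds with $N\le2n-1$. For large $\nu$, $\mathcal K(q^\nu)$ is invertible and $G_\nu:=\pi\,\mathcal K(q^\nu)^{-1}\iota\to G$. The flattening of the left side of (5.3) is $\mathcal K(q^\nu)+\iota L_{\zeta^\nu}\pi$. It has size $2nd$, so by (5.4) its kernel has dimension at least $(2n-N)d$.

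For $X$ in this kernel, put $Y=L_{\zeta^\nu}\pi X$. Then
$$X=-\mathcal K(q^\nu)^{-1}\iota Y,\qquad Y=-L_{\zeta^\nu}G_\nu Y .$$
The first identity shows that $X\mapsto Y$ embeds the kernel in the range of $L_{\zeta^\nu}$, which has dimension at most $d$. Therefore $N=2n-1$, $\zeta^\nu\ne0$, and the embedding is onto. This proves the theorem for $n=3$, using only (O1).

The second identity now gives $L_{\zeta^\nu}G_\nu L_{\zeta^\nu}=-L_{\zeta^\nu}$ on $\Lambda^m$. Divide by $|\zeta^\nu|^2$. The left side is then bounded, so $1/|\zeta^\nu|$ is bounded. Along a subsequence, we obtain a unit vector $\eta$ and a number $\mu$, possibly zero, with
$$L_\eta GL_\eta=\mu L_\eta\quad\text{on }\Lambda^m . \tag{5.7}$$

*Step 3. Equality is impossible for $m\ge2$.* Let $a\ne b$. Choose an $m$-set $I$ that avoids both, and choose $k\in I$. Apply (5.7) to $e_I$ and take the coefficient of $e_{(I\setminus k)\cup\{a,b\}}$. On the right it is zero. On the left, one must add $a$, remove $k$ and add $b$, or do the same with $a$ and $b$ exchanged. The two terms have opposite signs, so
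$$\eta_a\eta_b\big(\omega(I\cup a,k)-\omega(I\cup b,k)\big)=0 .$$
By (O2), $\eta_a\eta_b=0$ for all $a\ne b$. Thus $\eta=\pm e_k$ for some $k$.

For $k\notin I$, formula (5.6) gives $L_{e_k}GL_{e_k}e_I=\omega(I\cup k,k)L_{e_k}e_I$. By (5.7), $\omega(J,k)$ is then the same for all $J\ni k$. This contradicts (O2), so $N\ge2n$. ∎

## 6 Case study: the three-state meditation model

With unit levels, the targets of [10, Section 5.1] are the fields (5.1) with $n=3$ and
$$\rho_{jj}=1,\qquad\rho_{j+1,j}=1-\lambda_u^j,\qquad\rho_{j+2,j}=1+\lambda_s,\qquad 0<\lambda_u^j<\lambda_s<1. \tag{6.1}$$
The two simulated targets have $\lambda_s=0.95$, $\lambda_u^2=\lambda_u^3=0.7$ and $\lambda_u^1\in\{0.3,0.7\}$. By Theorems 3.1 and 4.3, an attracting axial cycle through the three states needs exactly four populations. The targets themselves need more.

**Proposition 6.1.** *Let $g$ be given by (6.1).*

1. *For every continuous $\sigma$, $\mathcal N_\sigma(g)\ge5$.*
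2. *If (H) holds and $P$ is required to be block diagonal in Definition 2.5, the least $N$ is $6$.*
3. *For both simulated targets, $\mathcal N_{\tanh}(g)=5$.*

*Proof.* (1) Let $\{i,k,l\}=\{1,2,3\}$. Modulo $x_k$ and $x_l$, the forms $v_k,v_l$ are $x_0-\rho_{ki}x_i$ and $x_0-\rho_{li}x_i$. Since $\rho_{ki}\ne\rho_{li}$, condition (O1) holds, and Section 5.3 applies.

(2) Theorem 4.2 gives six populations. If a block had at most one population along an approximating sequence, the proof of Lemma 5.2 would make $x_k(\rho x)_k$ a limit of quadratic forms of rank at most one. Its rank is two.

(3) A construction with five populations is given in Section S4. ∎

*Remark 6.2.* Six populations also realize the periodic regime of [10]. Let $K$ be a compact neighborhood of the cycle of (6.1), and fix a bound on the $C^3(K)$ norm. By [10, Theorem 4.11 and Propositions 5.2–5.3], every $C^3$ field within that bound that is sufficiently $C^1(K)$-close to $g$, and has $f_k>0$ on $K\cap\{x_k=0\}$, has a hyperbolic attracting periodic orbit near the cycle.

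For $\sigma\in C^4$ satisfying (H), take the network of Theorem 4.2 and add $\delta\kappa$ to the bias of the first population of each pair. Then $f_\theta/\varepsilon$ meets these hypotheses when first $\varepsilon$, and then $\delta>0$, are small. For the trained networks of [10], the hypotheses were only tested numerically.

## 7 Summary and conclusions

Under (H), an attracting axial cycle on $n$ states needs exactly $n+1$ populations. Thus one additional population lets the aggregated formulation reproduce the heteroclinic dynamics exactly. Reproducing a generic Lotka–Volterra field with unit growth rates needs exactly $2n$ populations when $n\ge5$ and the time constant is adjustable. For these targets, the block structure introduced in [10] for interpretability costs nothing. In dimension three it can cost one population.

Two questions remain. For $n=4$ we prove only that the generic count is $7$ or $8$. With the time constant fixed at one, $\sigma(0)=0$ and $n\ge5$, we prove only that it lies between $2n$ and $3n$.

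# Supplementary material

## S1 Stability of dissipative cycles

*Proof of Lemma 2.2. Step 1. Local passage.* Near $\bar x_i$, write $x=\bar x_i+u\,e^u+v$. Here $u=x_{i+1}$, the vector $e^u$ is an unstable eigenvector, and $v$ lies in the stable eigenspace $\{x_{i+1}=0\}$. The local unstable manifold is a $C^1$ graph $v=\psi(u)$ with $\psi'(0)=0$. Its part with $u\ge0$ lies in $\Gamma$.

Put $z=v-\psi(u)$, and let $f^u,f^s$ be the components of $f$. Invariance of the graph gives
$$\dot z=f^s(u,v)-f^s(u,\psi(u))-\psi'(u)\big[f^u(u,v)-f^u(u,\psi(u))\big]=Df(\bar x_i)z+o(1)|z|$$
as $x\to\bar x_i$. Choose $\lambda_{i+1,i}<\mu_u<\mu_s<\min_{k\ne i+1}|\lambda_{ki}|$. For an adapted Euclidean norm and small $\delta$, we have
$$0<F_{i+1}\le\mu_u,\qquad \tfrac d{dt}|z|^2\le-2\mu_s|z|^2\qquad\text{in }B_i=\{0\le u\le\delta,\ |z|\le\delta\}.$$
An orbit starting at $(u_0,z_0)\in B_i$ therefore converges to $\bar x_i$ if $u_0=0$. Otherwise it leaves through $u=\delta$, with
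$$|z|\le|z_0|(u_0/\delta)^{\mu_s/\mu_u}.$$
Inside $B_i$, its distance to $\Gamma$ is $O(|z|)$.

*Step 2. Successive passages.* Let $p_i\in\Gamma_i$ be the point with $u=\delta$ and $z=0$. Choose $T$ such that $\varphi_T(p_{i-1})$ lies in $B_i$ with $|z|<\delta$. This point has $u=0$, because $x_{i+1}=0$ on $\Gamma_{i-1}$.

A point of $\mathcal X$ at small distance $D$ from $p_{i-1}$ thus lies in $B_i$ at time $T$, with $0\le u\le CD$. Its orbit either converges to $\bar x_i$ or leaves $B_i$ within $C'D^\beta$ of $p_i$, where $\beta>1$ can be taken independent of $i$.

The distance from this orbit segment to $\Gamma$ tends to zero uniformly as $D\to0$. Indeed, continuous dependence controls any fixed interval $[0,T+T']$, and afterwards $|z|\le\delta e^{-\mu_sT'}$. For small $D$ we have $C'D^\beta\le D/2$. By iteration, the orbit stays near $\Gamma$ and converges to it.

Finally, an orbit starting in $\mathcal X$ close to $\Gamma$ either starts in some $B_i$ with small $|z|$, or follows a compact part of a connection into the next box. In both cases the same estimates keep it near $\Gamma$ until it converges to a saddle or passes close to some $p_i$. ∎

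## S2 Proof of Theorem 5.1 for even $n$

Let $n=2m+2$, so that $\dim V=2m+3$. We assume:

- **(E1)** $\{x_0\}\cup\{u_k,v_k:k\in J\}$ is a basis of $V^*$ whenever $|J|=m+1$.

Let $\xi_J\in V$ be the vector with $x_0(\xi_J)=1$ and $u_k(\xi_J)=v_k(\xi_J)=0$ for $k\in J$. Fix an index $j$ and put $S=\{1,\dots,n\}\setminus j$. For $k\in J\subset S$ with $|J|=m+1$, put $J'=(S\setminus J)\cup k$ as before, and now define
$$\omega(J,k)=q_j(\xi_J,\xi_{J'}).$$
The unordered pair $\{J,J'\}$ determines $k$, since $J\cap J'=\{k\}$.

Consider a partition $S=\{a,b,c\}\sqcup A\sqcup A'$ with $|A|=|A'|=m-1$. For $\{i,l,k\}=\{a,b,c\}$, put $\omega_{il}=\omega(A\cup\{i,k\},k)$. Define the polynomial
$$\Delta(z)=(z+\omega_{ab})(z+\omega_{bc})(z+\omega_{ca})-(z+\omega_{ba})(z+\omega_{cb})(z+\omega_{ac}).$$
We assume, for every $j$:

- **(E2)** distinct unordered pairs $\{J,J'\}$ give distinct values of $\omega$;
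- **(E3)** if $m\ge2$, there are two partitions whose polynomials $\Delta$ have degree exactly two and no common root.

*Step 1. Reduction to a small matrix.* Suppose that (5.3) holds. Fix $j$ and $\alpha\in\mathbb R^S$. Let $\varepsilon_\nu>0$ tend to zero so slowly that $\|q^\nu-q\|=o(\varepsilon_\nu)$. For each $k\in S$, add $\varepsilon_\nu\alpha_k$ times the $j$-th identity in (5.3) to the $k$-th. The resulting family is indexed by $S$ and is still a sum of $N$ terms, so its flattening has rank at most $Nd$.

Let $E=\ker x_0$. In the source block $e_I\otimes V$, use the splitting $V=E\oplus\mathbb R\xi_{S\setminus I}$. In the target block $e_J\otimes V^*$, use the splitting dual to $V=E\oplus\mathbb R\xi_J$. These blocks are coupled only when $J=I\cup k$, and then $q_k$ annihilates both $\xi_{S\setminus I}$ and $\xi_J$. The form $x_0\otimes x_0$ vanishes when either argument lies in $E$. The flattening therefore has the form
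$$\begin{pmatrix}\mathcal K_0+O(\varepsilon_\nu)&O(\varepsilon_\nu)\\ O(\varepsilon_\nu)&\varepsilon_\nu\big(D_\alpha+o(1)+L_{\eta^\nu}\big)\end{pmatrix},$$
with error terms that do not involve $\zeta^\nu$. Here $\mathcal K_0$ is the flattening of $(q_k|_E)_{k\in S}$, and
$$D_\alpha e_I=\sum_{k\in S\setminus I}\alpha_k\,\omega(I\cup k,k)\,e_k\wedge e_I,\qquad \eta^\nu=\frac{\zeta^\nu_S}{\varepsilon_\nu}+\zeta_j^\nu\,\alpha .$$
By (E1) and Lemma 5.3, $\mathcal K_0$ is invertible, of size $(2n-2)d$. Taking the Schur complement gives matrices $D_\nu\to D_\alpha$ with
$$\operatorname{rank}(D_\nu+L_{\eta^\nu})\le(N-2n+2)\,d. \tag{S.1}$$

After passing to a subsequence, one of the following holds:

1. $\zeta^\nu\to ze_j$ for some $j$ and some $z\in\mathbb R$;
2. $|\zeta^\nu|$ is bounded away from zero, and $\zeta^\nu/|\zeta^\nu|$ tends to a vector with at least two nonzero coordinates, say $a$ and $b$;
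3. $|\zeta^\nu|\to\infty$ and $\zeta^\nu/|\zeta^\nu|\to\pm e_j$ for some $j$.

We choose $j$, $\alpha$ and $\varepsilon_\nu$ according to the case.

*Step 2. Case 1.* Take this $j$, a partition of $S$, and $\alpha=e_a+e_b+e_c$. If $m\ge2$, choose the partition so that $\Delta(z)\ne0$, as (E3) allows. Let $\varepsilon_\nu$ decrease so slowly that $\zeta_S^\nu=o(\varepsilon_\nu)$. Then $\eta^\nu\to z\alpha$, and the bound (S.1) passes to the limit $B=D_\alpha+zL_\alpha$.

The only entries of $B$ that can be nonzero are $\pm(z+\omega(I\cup k,k))$, from $e_I$ to $e_{I\cup k}$, with $k\in\{a,b,c\}$. By (E2), such an entry can vanish for at most one value of $k$. Relabeling $a,b,c$ changes $\Delta$ at most by a sign, so we may assume that none vanishes for $k=a$.

The submatrix with sources $I\not\ni a$ and targets $J\ni a$ is then diagonal and invertible, of size $d$. Hence $N\ge2n-1$.

For $m\ge2$, add the source $A\cup a$ and the target $A\cup\{b,c\}$. The enlarged submatrix is the direct sum of an invertible diagonal matrix and a $3\times3$ block. This block has sources $A\cup i$ and targets $A\cup(\{a,b,c\}\setminus l)$. Its diagonal is zero and its other entries are $\pm(z+\omega_{il})$.

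The two terms of its determinant carry opposite signs, because replacing every $z+\omega_{il}$ by $1$ gives the singular map $\alpha\wedge\cdot:\Lambda^1\mathbb R^3\to\Lambda^2\mathbb R^3$. The determinant is therefore $\pm\Delta(z)\ne0$. Thus $\operatorname{rank}B>d$, and $N\ge2n$.

*Step 3. Cases 2 and 3.* In Case 2, choose distinct $j,c\notin\{a,b\}$ and put $\alpha=e_c$. Then $|\eta^\nu|\to\infty$, and $\eta^\nu/|\eta^\nu|\to\eta$ with $\eta_a\eta_b\ne0$.

In Case 3, take this $j$ and $\alpha=e_a+e_b+e_c$. If $m\ge2$, use a partition with $\deg\Delta=2$. Choose $\varepsilon_\nu$ so that $|\zeta^\nu_S|/|\zeta^\nu_j|=o(\varepsilon_\nu)$. Then $|\eta^\nu|\to\infty$, and $\eta^\nu/|\eta^\nu|\to\eta=\pm\alpha/\sqrt3$.

In both cases, $M_\nu:=D_\nu+L_{\eta^\nu}$ satisfies $M_\nu/|\eta^\nu|\to L_\eta$. Its rank is eventually at least $d$, so $N\ge2n-1$.

Suppose that $m\ge2$ and $N=2n-1$. Then $M_\nu$ has rank exactly $d$ for large $\nu$, so its range converges to the range of $L_\eta$. Since $L_{\eta^\nu}^2=0$,
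$$M_\nu\Big(\frac{\eta^\nu}{|\eta^\nu|}\wedge e_A\Big)=D_\nu\Big(\frac{\eta^\nu}{|\eta^\nu|}\wedge e_A\Big)\longrightarrow D_\alpha(\eta\wedge e_A).$$
The limit lies in the range of $L_\eta$, so $\eta\wedge D_\alpha(\eta\wedge e_A)=0$. The coefficient of $e_a\wedge e_b\wedge e_c\wedge e_A$ in this expression is
$$\eta_a\eta_b\alpha_c(\omega_{ab}-\omega_{ba})+\eta_b\eta_c\alpha_a(\omega_{bc}-\omega_{cb})+\eta_c\eta_a\alpha_b(\omega_{ca}-\omega_{ac}).$$
In Case 2 it equals $\eta_a\eta_b(\omega_{ab}-\omega_{ba})$. This is nonzero by (E2), since the two values come from distinct pairs when $A\ne\emptyset$. In Case 3 it is one third of the coefficient of $z^2$ in $\Delta$, which is also nonzero. Both cases give a contradiction, so $N\ge2n$. ∎

## S3 Genericity of the nondegeneracy conditions

The conditions make sense for any tuple $(x_0,u_1,v_1,\dots,u_n,v_n)$ of linear forms on a space $V$ of dimension $n+1$. Each asks that finitely many rational functions of the tuple be nonzero. For (E3), we fix the two partitions and use the leading coefficients and the resultant.

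The conditions are invariant under $GL(V)$ and under rescaling any $v_k$, and these operations bring a generic tuple to the form (5.2). It therefore suffices to show that each rational function is nonzero at some tuple. All the conditions then hold for some $\rho$, and clearing denominators gives $\mathcal P_n$. Conditions (O1) and (E1) hold for forms in general position.

*Condition (O2), for $m\ge2$.* Fix planes $\Pi_l=\operatorname{span}(u_l,v_l)$ satisfying (O1). Put $J=I\cup a$, $J_1=I\cup b$ and $J_2=(S\setminus J_1)\cup k$. Both $J_1$ and $J_2$ differ from $J$. For $J_2$, this holds because it misses the nonempty set $I\setminus k$.

Let $Z=\bigoplus_{l\in J\setminus k}\Pi_l$. For $i=1,2$, the space $Z$ contains a plane $\Pi_l$ with $l\notin J_i$. By (O1), the projection onto $\Pi_k$ along $\bigoplus_{l\in J_i\setminus k}\Pi_l$ does not vanish on $Z$. Choose $x_0\in Z$ with both projections nonzero. Then choose the basis $u_k,v_k$ of $\Pi_k$ so that each of these two projections has nonzero coordinates of equal sign. We obtain $\omega(J,k)=0$ and $\omega(J_1,k)\ne0$.

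*Conditions (E2) and (E3).* Let $V$ be the space of real polynomials of degree at most $2m+2$. Let $x_0,u_j,v_j$ be evaluation at $0,1,-1$. For $k\in S$, take pairwise coprime quadratics $\phi_k$ with $\phi_k(0)=1$, and let $u_k,v_k$ be the two coefficients of the remainder modulo $\phi_k$.

Then (E1) holds for $J\subset S$, and $\xi_J=\prod_{k\in J}\phi_k$. Thus $\omega$ is a polynomial in the numbers $\phi_k(\pm1)$, which range over a dense set. We may therefore test the conditions at $\phi_k(\pm1)=e^{\pm\vartheta_k}$, where
$$\omega(J,k)=2\cosh(\vartheta_J-\vartheta_{J'}),\qquad\vartheta_J=\sum_{l\in J}\vartheta_l .$$
Rationally independent $\vartheta_k$ give (E2).

For (E3), put $w=e^{\vartheta_A-\vartheta_{A'}}$ and $(h_1,h_2,h_3)=(e^{\vartheta_a-\vartheta_b},e^{\vartheta_b-\vartheta_c},e^{\vartheta_c-\vartheta_a})$. Since $h_1h_2h_3=1$, expansion gives
$$\begin{aligned}\Delta(z)&=\prod_i\Big(z+wh_i+\frac1{wh_i}\Big)-\prod_i\Big(z+\frac w{h_i}+\frac{h_i}w\Big)\\&=\Big(w-\frac1w\Big)\Big(\prod_i(h_i-1)\Big)\Big[z^2-\Big(w+\frac1w\Big)z-2-\sum_i\Big(h_i+\frac1{h_i}\Big)\Big].\end{aligned}$$
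Label $S$ as $\{1,\dots,2m+1\}$ and take $\vartheta=(2,1,0,4,3,0,\dots,0)$. Use the triple $\{1,2,3\}$ with $4\in A$, $5\in A'$, and the triple $\{3,4,5\}$ with $1\in A$, $2\in A'$. Both have $\log w=1$ and a nonzero prefactor. The two brackets differ by the nonzero constant $2(\cosh3+\cosh4-\cosh1-\cosh2)$, so they have no common root. ∎

## S4 Five populations for the simulated targets

*Step 1. Five squares.* Put $\lambda=\lambda_u^1\in\{0.3,0.7\}$ and $h=0.95+\lambda$. All decimals in the identities below are exact. Split $V^*=\Pi_2\oplus\Pi_3$, where $\Pi_k=\operatorname{span}(x_k,v_k)$. From (5.2) and (6.1),
$$hx_1=A_2+A_3,\qquad hv_1=B_2+B_3,\qquad hx_0=C_2+C_3,$$
where
$$\begin{aligned}A_2&=v_2+0.7x_2,&A_3&=-v_3+0.95x_3,\\B_2&=0.95v_2-(0.9025+1.65\lambda)x_2,&B_3&=\lambda v_3+(1.5675+0.7\lambda)x_3,\\C_2&=1.95v_2+(1.65+0.3\lambda)x_2,&C_3&=(\lambda-1)v_3+(2.8025+\lambda)x_3.\end{aligned}$$
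One checks that
$$C_2=\tfrac{467}{220}A_2-\tfrac2{11}B_2,\qquad C_3=\big(1+\tfrac{2\lambda}{11}\big)A_3+\tfrac{13}{11}B_3.$$

Consider $Q=h^2(x_1v_1+zx_0^2)$. Its mixed part is $A_2B_3+B_2A_3+2zC_2C_3$. In the bases $(A_k,B_k)$, this part has determinant $-1-z(5631-80\lambda)/1210$. Take
$$z=-\frac{1210}{5631-80\lambda}\in(-0.22,-0.21).$$
The mixed part then factors as $2w_2w_3$, with $w_k\in\Pi_k$. Four coefficients of $Q$ have the following signs.

| Monomial | Coefficient | Sign |
|---|---|---|
| $v_2^2$ | $0.95+1.95^2z$ | $+$ |
| $v_3^2$ | $-\lambda+(1-\lambda)^2z$ | $-$ |
| $x_3^2$ | $0.95(1.5675+0.7\lambda)+(2.8025+\lambda)^2z$ | $-$ |
| $x_2v_3$ | $0.9025+2.35\lambda-2z(1.65+0.3\lambda)(1-\lambda)$ | $+$ |

By the last row, $w_2$ involves $x_2$ and $w_3$ involves $v_3$. For large $\mu>0$, write
$$2w_2w_3=\mu w_2^2+\mu^{-1}w_3^2-\mu^{-1}(\mu w_2-w_3)^2 .$$
This gives $Q=Q_2+Q_3-w^2$, where $Q_k$ is a quadratic form in $x_k,v_k$ and $w$ has a nonzero $x_0$-coefficient. Both diagonal coefficients of $Q_2$ are positive, and both of $Q_3$ are negative.

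Let $c_k>0$ be the square root of the ratio of the $x_k^2$-coefficient of $Q_k$ to its $v_k^2$-coefficient. Then $Q_k$ is a linear combination of the two squares $(v_k\pm c_kx_k)^2$, and $x_kv_k$ is a multiple of their difference.

Define linear forms $\ell_i$ on $\mathbb R^3$ by $x_0+\ell_{1,2}=v_2\pm c_2x_2$, $x_0+\ell_{3,4}=v_3\pm c_3x_3$ and $x_0+\ell_5\in\mathbb Rw$. We have found numbers $p_{ki}$ with
$$\sum_{i=1}^5p_{ki}(x_0+\ell_i)^2=x_kv_k+\delta_{k1}zx_0^2,\qquad k=1,2,3. \tag{S.2}$$
The second and third rows of $(p_{ki})$ are multiples of $(1,-1,0,0,0)$ and $(0,0,1,-1,0)$. The first row satisfies
$$p_{11}+p_{12}>0>p_{13}+p_{14}+p_{15}.$$

*Step 2. The network.* Let $\sigma=\tanh$, so that $\sigma\sigma''/(\sigma')^2=-2\sinh^2$. By the signs just found, we can choose positive biases $b_1=b_2$ and $b_3=b_4=b_5$ with $\sum_ip_{ki}\sinh^2b_i=0$ for every $k$. With $\kappa_i=\sigma'(b_i)/\sigma''(b_i)$, Taylor expansion gives
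$$\psi_i(x):=\frac{2\sigma(b_i+\varepsilon\kappa_i\ell_i(x))}{\varepsilon\kappa_i\sigma'(b_i)}=-\frac4\varepsilon\sinh^2b_i+2\ell_i+\varepsilon\ell_i^2+O(\varepsilon^2)$$
in $C^1$ on compact sets. By (S.2), $\sum_i2p_{ki}\ell_i=x_k$ and $\sum_ip_{ki}\ell_i^2=-x_k(\rho x)_k$. Hence
$$-x_k+(1+\varepsilon)\sum_{i=1}^5p_{ki}\psi_i(x)=\varepsilon g_k(x)+O(\varepsilon^2).$$
The left side is a field of the form (1.2) with five populations. Taking $\tau=\varepsilon$ proves Proposition 6.1(3). ∎
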